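# Efficiency Through Detection: Near-Optimal Algorithm Configuration under Any Mixture-Closed Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case guarantees for algorithm configuration charge for every candidate, because they assume nothing about how configurations are related. We determine how much time an assumption saves. Consider any assumption that survives the merging of benchmarks, and the task of meeting a runtime target under a given captime, in a finite model that charges only for runs. We show that the worst-case time for this task is governed by one quantity, defined by runs on a single instance. Our bounds match up to a factor logarithmic in the number of configurations, a constant factor in the accuracy, and roughly the cost of evaluating one configuration. The upper bound is attained by a Bayesian procedure with a randomized prior, which need not be computationally efficient. We apply the theorem to linear models of mean runtime and to combinatorial restrictions on which configurations time out together. Both can make the time polynomial in the number of parameters.

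## 1 Introduction

Kleinberg *et al.* [2017] gave the first nontrivial runtime guarantee for algorithm configuration. Their method, Structured Procrastination, selects among $n$ configurations in time roughly $n\cdot\mathrm{OPT}/(\delta\epsilon^2)$. Here OPT is the best mean runtime, $\epsilon$ is the accuracy, and $\delta$ is the fraction of runs that may be capped. Later methods sharpen this bound, adapt to easy problems, or change the objective [Weisz *et al.*, 2018; 2019; Kleinberg *et al.*, 2019; Graham *et al.*, 2023]. In the worst case all of them pay for every candidate, and $n$ is exponential in the number of parameters.

Practical configurators such as SMAC [Hutter *et al.*, 2011] rely on structure instead. They fit models across configurations, compare configurations on shared instances, and use instance features. This raises a basic question: given what we are willing to assume about a solver, how long must configuration take, and what procedure achieves that time?

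We answer it for every *mixture-closed* assumption, meaning one that holds for a merger of two benchmarks whenever it holds for each. Suppose some configuration has mean runtime at most $\tau$, and we seek one whose mean under captime $\Theta$ is at most $(1+\epsilon)\tau$. Call a lottery over benchmarks a *haystack* if each benchmark has a fast configuration but their merger has none. The *detection time* $D$ is the price, in time per unit of evidence, of telling a benchmark from the merger by runs on one instance, for the worst haystack. We prove that the optimal worst-case time $T$ satisfies

$$\Omega(D)-O(\Theta/\epsilon^2)\;\le\; T\;\le\; O\big(D\ln n+\Theta\epsilon^{-2}\ln(1/\epsilon)\big).$$

Here $D$ is taken at accuracy $2\epsilon$ on the left and $\epsilon/2$ on the right. Runs may reveal arbitrary side information. The factor $\ln n$ cannot be removed.

Up to these losses, three things follow.

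- Finding a fast configuration is no harder than detecting that one exists.
- A form of Bayesian optimization is optimal in the worst case, once its prior is suitably randomized.
- Procrastination is unnecessary: our procedure never returns to an instance it has left.

We then bound $D$ in two settings. If capped mean runtime is linear in $p$ known features, $p$ takes the place of $n$. If the set of configurations that time out on an instance always belongs to a known family, two combinatorial dimensions of that family take its place. The second result applies even when mean runtime is flat everywhere except at the optimum.

Earlier work on structure in algorithm configuration mostly bounds the number of training instances [Gupta and Roughgarden, 2017]. Balcan *et al.* [2020] also limit captimes, given a subroutine that partitions the parameter space into regions of constant performance. In best-arm identification, Saad *et al.* [2023] exploit pairwise covariances and Tolochinsky *et al.* [2026] exploit low-rank predictions. Each of these works treats a particular kind of structure.

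The closest general results concern the decision-estimation coefficient [Foster *et al.*, 2021]. For convex model classes it characterizes the number of rounds of interaction, up to the logarithm of the number of decisions [Foster *et al.*, 2022; Chen *et al.*, 2024]. Liu *et al.* [2025] treat partitions into convex pieces. In that theory each round is one experiment at a fixed price. In ours the price is random and depends on the unknown problem. Instances also persist, so a procedure may interleave work on many of them, as Structured Procrastination does. Our lower bound covers such procedures, and our complexity measure is a pure detection problem with no regret term.

Several of our tools are borrowed. The upper bound uses the entropy argument of Russo and Van Roy [2016] and minimax duality as in Bubeck *et al.* [2015]. Its selection rule is entropy search per unit cost [Hennig and Schuler, 2012; Swersky *et al.*, 2013]. For two hypotheses, query cost per squared Hellinger distance appears in Ben-David and Blais [2020], and queries spread over many samples appear in Bassilakis *et al.* [2020]. Amin *et al.* [2011] use the haystack image for a different quantity, which concerns optimizing a single unknown function.

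Section 2 gives the model. Sections 3 and 4 prove the lower and upper bounds. Section 5 passes to the $(\epsilon,\delta)$ objective, where our general bounds fall short of matching: they differ by a factor of order $\epsilon$ in $\delta$. Section 6 treats the two applications, and Section 7 examines tightness.

## 2 Problem Statement

We use the model of Kleinberg *et al.* [2017], with discrete time and richer feedback. There are finite sets of configurations $N$, with $|N|=n\ge2$, and of instances $J$, with random seeds included. There is also a finite set of *experiments* containing $N$. Experiment $e$ on instance $j$ has a positive integer duration $R(e,j)$ and an output.

For an integer $\theta\ge1$, the call $\mathrm{Run}(e,j,\theta)$ takes time $\min\{R(e,j),\theta\}$. It reveals the duration and output if $R(e,j)\le\theta$, and otherwise reports a timeout. In the *black-box* model the only experiments are configurations and outputs are empty. Other choices describe solver logs, feature computations or cheap proxies.

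The table of durations and outputs is known. The unknown is a distribution $\Gamma$ on $J$, which we call the *problem*. Knowing the table is no restriction, since $J$ may contain an instance for every conceivable behavior. None of our bounds depends on $|J|$, the number of experiments, or the largest duration.

A procedure draws independent instances from $\Gamma$ without seeing which elements of $J$ they are. It may run experiments on them in any order, and is charged only for runs. It has *budget* $T$ if it never spends more than $T$. Any procedure can be cut off at a budget by lowering its last captime.

Write $R^\Gamma(i)=\mathrm E_{j\sim\Gamma}R(i,j)$, $R^\Gamma_\theta(i)=\mathrm E_{j\sim\Gamma}\min\{R(i,j),\theta\}$, and $\mathrm{OPT}=\min_iR^\Gamma(i)$.

An *assumption* is a set $\mathcal P$ of problems. It is *mixture-closed* if it is convex. Every condition on individual instances is of this kind. So is every system of linear constraints on expectations, such as additive, Lipschitz or convex mean runtime. More generally, we allow $\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_M$ with each $\mathcal P_m$ convex. For example, unimodality of the mean in a single parameter has $M=n$, with one piece for each location of the minimum.

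**Definition 2.1** *Fix a target $\tau\ge1$ and an integer captime $\Theta\ge\tau$. A problem is* feasible *if it lies in $\mathcal P$ and has $\mathrm{OPT}\le\tau$. For $0<\epsilon\le1$, let $T(\epsilon)$ be the least budget of a procedure that, on every feasible $\Gamma$, returns with probability at least $0.9$ a configuration $x$ with $R^\Gamma_\Theta(x)\le(1+\epsilon)\tau$.*

A *probe* $\pi$ is a deterministic adaptive rule that makes one or more distinct runs on a single instance. There are finitely many probes. When the instance is drawn from $\Gamma$, let $c_\Gamma(\pi)$ be the probe's expected time and $\Gamma^\pi$ the distribution of its transcript. We measure evidence by the squared Hellinger distance $h(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$.

**Definition 2.2** *An* $\epsilon$-haystack *is a finitely supported distribution $\nu$ over feasible problems whose average $\bar\Gamma=\mathrm E_{\Gamma\sim\nu}\Gamma$ satisfies $R^{\bar\Gamma}_\Theta(x)>(1+\epsilon)\tau$ for all $x\in N$. Let*

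$$D_\nu=\min_\pi\frac{c_{\bar\Gamma}(\pi)}{\mathrm E_{\Gamma\sim\nu}\,h(\Gamma^\pi,\bar\Gamma^\pi)}.$$

*The* detection time *$D(\epsilon)$ is the supremum of $D_\nu$ over $\epsilon$-haystacks, or $0$ if there are none.*

Randomized probes, with their coins recorded in the transcript, cannot achieve a smaller ratio. Their numerators and denominators are averages of those of deterministic probes.

**Example 2.3** *Let $N=\mathbb F_2^q$, $\tau=1$ and $\Theta=2$. In problem $\Gamma_y$, an instance is generated from a uniform $u\in\mathbb F_2^q$. Configuration $x$ takes time $1$ if $\langle u,x-y\rangle=0$ and time $2$ otherwise. Thus $y$ has mean $1$ and every other configuration has mean $3/2$. A uniform choice of $y$ is a $\frac15$-haystack. A probe with one run yields average evidence $O(2^{-q})$. However, running the zero vector and the $q$ unit vectors reveals $u$ and $\langle u,y\rangle$. This yields constant evidence, so $D_\nu=O(q)$.*

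We use two standard facts. First, $\mathrm{KL}(P\|Q)\ge2h(P,Q)$. Second, writing $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and applying Cauchy–Schwarz gives, for every statistic $X$,

$$(\mathrm E_PX-\mathrm E_QX)^2\le4h(P,Q)\,(\mathrm E_PX^2+\mathrm E_QX^2).\tag{1}$$

## 3 Runtime of Arbitrary Procedures

A procedure may use what it sees on one instance to decide whether to resume another. We first show that this does not let it gather evidence faster than a probe can, beyond a constant factor.

**Lemma 3.1** *Let $\Gamma_0$ be any problem and $\nu$ a finitely supported distribution over problems. Suppose every probe satisfies $\mathrm E_{\Gamma\sim\nu}h(\Gamma^\pi,\Gamma_0^\pi)\le c_{\Gamma_0}(\pi)/D_0$. Take a procedure with budget $T$ and, for each $\Gamma$, an event $\mathcal E_\Gamma$ determined by its coins and observations. Then*

$$\mathrm E_\nu\Pr\nolimits_\Gamma(\mathcal E_\Gamma)\ge\tfrac14\big(\mathrm E_\nu\Pr\nolimits_{\Gamma_0}(\mathcal E_\Gamma)-40T/D_0\big).$$

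**Proof:** By conditioning on its coins, assume the procedure is deterministic. It makes at most $T$ runs. Add idle steps so that it always takes exactly $T$ steps, and number its instances in order of first use. Fix $\Gamma$. Unmarked probabilities and expectations are under $\Gamma_0$.

Let $B_{u,t}\subseteq J$ be the set of instances consistent with the outcomes seen on instance $u$ during the first $t$ steps. A given history occurs exactly when each instance lies in its set $B_{u,t}$. Hence the likelihood ratio of the history is $Y_t^2$, where

$$Y_{u,t}=\sqrt{\Gamma(B_{u,t})/\Gamma_0(B_{u,t})},\qquad Y_t=\prod_uY_{u,t}.$$

A step on instance $u=u(t)$ multiplies $Y_{u,t}$ and $Y_t$ by the same factor. We take this factor to be $1$ for an idle step or when $Y_{u,t}=0$. Its conditional second moment is at most $1$, so its conditional mean is $1-h_t$ for some $h_t\ge0$. Thus each $Y_u$, the product $Y$, and their squares are supermartingales starting at $1$. Each such process $X\in\{Y,Y_1,Y_2,\dots\}$ satisfies, at any stopping time $\sigma$,

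$$\mathrm E(X_\sigma-1)^2\le2(1-\mathrm EX_\sigma).\tag{2}$$

Put $H_u=1-\mathrm EY_{u,T}$ and $H=\sum_uH_u$. Summing expected decrements gives $H=\mathrm E\sum_tY_{u(t),t}h_t$.

Condition on all instances other than $u$. The procedure then acts on $u$ as a fixed probe $\pi$, or does not touch it. This probe does not depend on $\Gamma$, and the conditional expectation of $1-Y_{u,T}$ is $h(\Gamma^\pi,\Gamma_0^\pi)$. So $\mathrm E_\nu H_u$ is at most the expected time spent on $u$, divided by $D_0$. Summing over $u$ gives

$$\mathrm E_\nu H\le T/D_0.\tag{3}$$

Let $\sigma$ be the first time that $Y_t>2$ or some $Y_{u,t}<1/2$, with $\sigma=T$ if this never happens. By (2), $\mathrm E(Y_{u,\sigma}-1)^2\le2H_u$. Therefore some $Y_{u,\sigma}$ is below $1/2$ with probability at most $8H$.

Before time $\sigma$ we have $Y_t\le4Y_{u(t),t}$, so

$$1-\mathrm EY_\sigma=\mathrm E\sum_{t<\sigma}Y_th_t\le4H.$$

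By (2) again, $\Pr(|Y_\sigma-1|>1/2)\le32H$. Outside these two events, $\sigma=T$ and $Y_T\ge1/2$. Consequently

$$\Pr\nolimits_\Gamma(\mathcal E_\Gamma)\ge\mathrm E[Y_T^2\mathbf 1_{\mathcal E_\Gamma}]\ge\tfrac14\big(\Pr(\mathcal E_\Gamma)-40H\big).$$

Average over $\nu$ and apply (3). ∎

We also need to evaluate a single configuration. The subroutine $\mathrm{Check}(x,a,\Delta,\beta)$ runs $x$ with captime $\Theta$ on $m=\lceil8\Theta a\Delta^{-2}\ln(1/\beta)\rceil$ fresh instances. It rejects as soon as the total time exceeds $m(a-\Delta/2)$, and accepts if this never happens.

**Lemma 3.2** *Let $0<\Delta\le a\le2\Theta$ and $\beta\le1/e$. On any problem, $\mathrm{Check}$ takes time at most $11\Theta(a/\Delta)^2\ln(1/\beta)$. With probability at least $1-\beta$, it accepts if $R^\Gamma_\Theta(x)\le a-\Delta$ and rejects if $R^\Gamma_\Theta(x)>a$.*

**Proof:** The time is at most $ma+\Theta$. The observations are independent and lie in $[0,\Theta]$. Chernoff bounds therefore limit each error probability to $\exp(-m\Delta^2/(8\Theta a))\le\beta$. ∎

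**Theorem 3.3** *For every assumption $\mathcal P$ and every $\epsilon\le1/2$,*

$$T(\epsilon)\ge D(2\epsilon)/80-203\,\Theta/\epsilon^2.$$

**Proof:** Follow an optimal procedure by $\mathrm{Check}(x,(1+2\epsilon)\tau,\epsilon\tau,0.01)$ on its output $x$. The combined budget is $T'\le T(\epsilon)+203\Theta/\epsilon^2$.

Let $\nu$ be a $2\epsilon$-haystack, and let $\mathcal E$ be the event that no configuration is accepted. Its probability is at most $0.11$ on each problem in the support of $\nu$. It is at least $0.99$ on $\bar\Gamma$, whether or not $\bar\Gamma\in\mathcal P$. Lemma 3.1 gives $0.44\ge0.99-40T'/D_\nu$, so $T'\ge D_\nu/80$. ∎

## 4 The Case of a Known Target

We now show that haystacks are the only obstacle. Give each feasible problem $\Gamma$ a *label* $\lambda=(m,i)$ such that $\Gamma\in\mathcal P_m$ and $R^\Gamma(i)\le\tau$. There are at most $Mn$ labels.

Algorithm 1 maintains a posterior over problems. If some configuration looks fast on average, it checks that configuration. Otherwise the posterior forms a haystack, and the algorithm buys information about the label at the best available price. It never tries to learn the whole problem, which is why the size of $\mathcal P$ does not appear in the bound. Ties are broken in a fixed order.

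> **Algorithm 1: Search by Detection**
>
> **require:** target $\tau$, captime $\Theta$, accuracy $\epsilon\le1/2$
>
> **require:** a finitely supported prior over feasible problems
>
> Set $a:=(1+2\epsilon)\tau$, $\beta:=\epsilon^2/1280$, and $\Delta_k:=2^{k-1}\epsilon\tau$ for $k\ge0$. Repeat:
>
> 1. Compute the posterior given all observations so far, and its mean $\bar\Gamma$.
> 2. If some $x$ has $R_\Theta^{\bar\Gamma}(x)\le(1+\epsilon)\tau$, choose $k$ such that $R^\Gamma_\Theta(x)\le a-\Delta_k$ has posterior probability at least $4^{-k}/2$. Call $\mathrm{Check}(x,a,\Delta_k,\beta)$, and **return** $x$ if it accepts.
> 3. If no such $x$ exists, choose the probe $\pi$ maximizing $I(\lambda;\text{transcript of }\pi)/c_{\bar\Gamma}(\pi)$, where $I$ is posterior mutual information. Apply it to a fresh instance.

**Lemma 4.1** *If $\Gamma$ is drawn from the prior, Algorithm 1 has expected time at most*

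$$B=\tfrac12D(\epsilon)\ln(Mn)+704\,\Theta\epsilon^{-2}\ln(1/\beta).$$

*It returns a configuration with $R_\Theta^\Gamma(x)>a$ with probability at most $1/20$.*

**Proof:** We account separately for probes and checks.

*Probes.* Let $\Gamma_\lambda$ be the posterior mean of $\Gamma$ given the label $\lambda=(m,i)$. Convexity gives $\Gamma_\lambda\in\mathcal P_m$, and linearity gives $R^{\Gamma_\lambda}(i)\le\tau$. So each $\Gamma_\lambda$ is feasible. Under the posterior on labels, these problems average to $\bar\Gamma$. In Step 3 they therefore form an $\epsilon$-haystack.

Given the history and $\lambda$, a fresh instance has distribution $\Gamma_\lambda$. Hence some probe has

$$I(\lambda;\text{transcript})=\mathrm E_\lambda\mathrm{KL}(\Gamma_\lambda^\pi\|\bar\Gamma^\pi)\ge2\,\mathrm E_\lambda h(\Gamma_\lambda^\pi,\bar\Gamma^\pi)\ge2c_{\bar\Gamma}(\pi)/D(\epsilon),$$

and the chosen probe has at least as good a ratio of information to cost. The mutual information is the expected drop in the posterior entropy of $\lambda$, and $c_{\bar\Gamma}(\pi)$ is the conditional expected time of the step. The entropy starts at no more than $\ln(Mn)$, stays nonnegative, and does not increase in expectation during checks. Thus probes take expected total time at most $\frac12D(\epsilon)\ln(Mn)$.

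*Checks.* In Step 2, the variable $V=a-R^\Gamma_\Theta(x)$ has posterior mean at least $\epsilon\tau$. If no suitable $k$ existed, we would have

$$\mathrm EV\le\Delta_0+\sum_{k\ge0}\Delta_k\Pr(V\ge\Delta_k)<\frac{\epsilon\tau}2+\frac{\epsilon\tau}4\sum_{k\ge0}2^{-k}=\epsilon\tau.$$

So $k$ exists. Since $V\le a$, it satisfies $\Delta_k\le a\le2\tau$.

Given the history, the check accepts with probability at least $4^{-k}/4\ge\epsilon^2/64$. By Lemma 3.2 it takes time at most $176\cdot4^{-k}\Theta\epsilon^{-2}\ln(1/\beta)$. This is at most $704\,\Theta\epsilon^{-2}\ln(1/\beta)$ times its acceptance probability.

At most one check ever accepts, so the conditional acceptance probabilities have expected sum at most $1$. This bounds the expected time in checks. It also shows that the expected number of checks is at most $64/\epsilon^2$. A wrong acceptance therefore has probability at most $64\beta/\epsilon^2=1/20$. ∎

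Our main theorem removes the prior from the guarantee.

**Theorem 4.2** *Let $\mathcal P$ be a union of $M$ mixture-closed assumptions and let $\epsilon\le1/2$. Then*

$$T(2\epsilon)\le10\,D(\epsilon)\ln(Mn)+O\big(\Theta\epsilon^{-2}\ln(1/\epsilon)\big).$$

*The bound is attained by drawing a prior from a suitable fixed distribution and running Algorithm 1 up to this budget.*

**Proof:** Cut Algorithm 1 off at time $20B$. By Lemma 4.1 and Markov's inequality, it succeeds with probability at least $0.9$ on average over its prior.

Each cut-off version is a deterministic decision tree of bounded depth over finite sets of runs and outcomes. As the prior varies, only finitely many different trees arise. For each feasible $\Gamma$, the mixtures of these trees that succeed on $\Gamma$ with probability at least $0.9$ form a closed subset of a simplex. By von Neumann's minimax theorem, any finitely many of these subsets intersect. By compactness, all of them do. ∎

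Combining Theorems 3.3 and 4.2 limits the value of procrastination. For $\epsilon\le1/4$, a procedure that never returns to an earlier instance reaches accuracy $4\epsilon$ in time

$$O\big(T(\epsilon)\ln(Mn)+\Theta\epsilon^{-2}\ln(Mn/\epsilon)\big).$$

We also obtain a reduction from search to detection. Suppose that for each $\epsilon$-haystack, some test with budget $T_0$ distinguishes $\Gamma\sim\nu$ from $\bar\Gamma$ with both error probabilities at most $0.1$. The test may know $\nu$ and need not name any configuration. Lemma 3.1 gives $D(\epsilon)\le80T_0$, so Theorem 4.2 holds with $80T_0$ in place of $D(\epsilon)$.

## 5 The Case of an Unknown Optimum

Following Kleinberg *et al.* [2017], call $x$ *$(\epsilon,\delta)$-optimal* if some captime $\theta$ satisfies $R^\Gamma_\theta(x)\le(1+\epsilon)\mathrm{OPT}$ and $\Pr_j(R(x,j)>\theta)\le\delta$. From here on, $\tilde O$ hides factors polylogarithmic in $1/\epsilon$, $1/\delta$, $1/\zeta$ and $\log(2\,\mathrm{OPT})$, where $\zeta$ is the failure probability. It hides no dependence on $n$ or $M$.

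**Theorem 5.1** *Let $\mathcal P$ be a union of $M$ mixture-closed assumptions, $\epsilon\le1/4$, and $\delta,\zeta\in(0,1)$.*

*(a) Suppose $D(\epsilon)\le F\tau$ for every $\tau\ge1$ when $\Theta=\lceil2\tau/\delta\rceil$. Then some procedure, on every problem in $\mathcal P$ and with probability at least $1-\zeta$, returns a $(5\epsilon,\delta)$-optimal configuration in time*

$$\tilde O\Big(\big(F\ln(Mn)+\delta^{-1}\epsilon^{-2}\big)\mathrm{OPT}\Big).$$

*(b) Suppose some procedure returns an $(\epsilon,\delta)$-optimal configuration within time $F\cdot\mathrm{OPT}$, with probability at least $0.9$, on every problem in $\mathcal P$. Then $D(4\epsilon)=O(F\tau+\Theta/\epsilon^2)$ whenever $\tau\le\Theta\le\epsilon\tau/\delta$.*

**Proof:** (a) To *test* a target $\tau$ with error $\zeta'$, run the procedure of Theorem 4.2 independently $r=\lceil\log_2(2/\zeta')\rceil$ times. Pass each output to $\mathrm{Check}(x,(1+3\epsilon)\tau,\epsilon\tau,\zeta'/(4r))$. The test succeeds if some output is accepted. With probability at least $1-\zeta'$, two things hold: the test succeeds if $\tau\ge\mathrm{OPT}$, and every accepted $x$ has $R^\Gamma_\Theta(x)\le(1+3\epsilon)\tau$. Give the $u$-th test error $\zeta/(2u^2)$, and assume that no test errs.

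Test $\tau=1,2,4,\dots$ until one succeeds. Unless this happens at $\tau=1$, bisect between the last failure and the success until their ratio is at most $1+\epsilon$. Every failed target is below OPT, so the final successful target is at most $(1+\epsilon)\mathrm{OPT}$. Its configuration has

$$R^\Gamma_\Theta(x)\le(1+3\epsilon)(1+\epsilon)\mathrm{OPT}\le(1+5\epsilon)\mathrm{OPT}.$$

By Markov's inequality it times out with probability at most $2\tau/\Theta\le\delta$. There are $O(\log(\mathrm{OPT}/\epsilon))$ tests, and their targets sum to $O(\mathrm{OPT}\log(1/\epsilon))$. This gives the time bound.

(b) On a feasible problem, an $(\epsilon,\delta)$-optimal $x$ has $R^\Gamma_\Theta(x)\le R^\Gamma_\theta(x)+\delta\Theta\le(1+2\epsilon)\tau$. Thus $T(2\epsilon)\le F\tau$, and Theorem 3.3 applies. ∎

For very large spaces one usually competes with a quantile. Fix a sampling distribution on $N$. Let $\mathrm{OPT}_\gamma$ be the least value such that a sampled configuration has mean at most that value with probability at least $\gamma$.

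**Corollary 5.2** *Theorem 5.1(a) holds with $\mathrm{OPT}_\gamma$ in place of $\mathrm{OPT}$, with $n'=\lceil\gamma^{-1}\ln(1/\zeta)\rceil$ in place of $n$, and with failure probability $2\zeta$.*

**Proof:** Sample $n'$ configurations. With probability at least $1-\zeta$, one has mean at most $\mathrm{OPT}_\gamma$. Apply Section 4 to the problems in which a sampled configuration meets the target. Only $Mn'$ labels are needed, and the haystacks that arise are still haystacks for $\mathcal P$. The resulting tests succeed whenever $\tau\ge\mathrm{OPT}_\gamma$, which is all the preceding proof requires. ∎

## 6 Two Kinds of Structure

To obtain a guarantee under a new assumption, it now suffices to exhibit one good probe for each haystack. Both applications below use only black-box runs and have $M=1$.

The first assumes a linear model of the mean. For instance, additive effects and pairwise interactions of $q$ Boolean parameters give $p=O(q^2)$ features. Individual runs may behave arbitrarily. As in linear bandits [Soare *et al.*, 2014], we use an optimal design, here rescaled to account for the price of slow configurations.

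**Theorem 6.1** *If $\mathcal P$ requires the function $R^\Gamma_\Theta$ to lie in a known $p$-dimensional subspace of $\mathbb R^N$, then $D(\epsilon)\le40\,p\,\Theta/\epsilon^2$.*

**Proof:** Fix a haystack $\nu$, and put $b=R^{\bar\Gamma}_\Theta$ and $r_\Gamma=(R^\Gamma_\Theta-b)/b$. The functions $r_\Gamma$ lie in a space of dimension $p$. Evaluating at a fast configuration of $\Gamma$ shows that $\|r_\Gamma\|_\infty\ge\epsilon/(1+\epsilon)\ge\epsilon/2$.

The theorem of Kiefer and Wolfowitz [1960] provides a distribution $\omega$ on $N$ such that $\|r\|_\infty^2\le p\,\mathrm E_{x\sim\omega}r(x)^2$ for every $r$ in this space.

Let $\pi_x$ run $x$ once with captime $\Theta$, at expected cost $b(x)$. Apply (1) to the capped runtime $X$, using $X^2\le\Theta X$:

$$\frac{h(\Gamma^{\pi_x},\bar\Gamma^{\pi_x})}{b(x)}\ge\frac{r_\Gamma(x)^2}{4\Theta(2+\|r_\Gamma\|_\infty)}.$$

The average of the right side over $x\sim\omega$ is at least

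$$\frac{\|r_\Gamma\|_\infty^2}{4p\Theta(2+\|r_\Gamma\|_\infty)}\ge\frac{\epsilon^2}{40p\Theta}.$$

Average over $\Gamma\sim\nu$ and choose the best $x$. ∎

Taking $p=n$ assumes nothing. Theorem 5.1 then gives time $\tilde O(n\ln n\cdot\mathrm{OPT}/(\delta\epsilon^2))$, recovering the rate of Structured Procrastination.

The second application restricts individual instances. Let $\mathcal S$ be a known family of subsets of $N$ that contains $\emptyset$ and $N$. A problem is *$\mathcal S$-structured* if the *timeout set* $\{x:R(x,j)>t\}$ belongs to $\mathcal S$ for every $t$ and every $j$ in its support.

Let $d$ be the VC dimension of $\mathcal S$. Call $A\subseteq N$ a *needle set* if for every $x\in A$ some $S\in\mathcal S$ has $S\cap A=A\setminus\{x\}$. Let $s$ be the largest size of a needle set. This is a one-sided form of the star number [Hanneke and Yang, 2015], and $d\le s$.

**Theorem 6.2** *For $\mathcal S$-structured problems,*

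$$D(\epsilon)=O\Big(\Big(\frac d{\epsilon^2}+\frac s\epsilon\Big)\frac{\Theta^2}\tau\log^3\frac{8\Theta}{\epsilon\tau}\Big).$$

*Hence, with probability at least $1-\zeta$, an $(\epsilon,\delta)$-optimal configuration can be found in time $\tilde O\big((d/\epsilon^2+s/\epsilon)\,\delta^{-2}\ln n\cdot\mathrm{OPT}\big)$.*

**Proof:** We approximate a timeout set at successively finer resolutions, as in multilevel Monte Carlo [Giles, 2008], and show that one of the refinements is a good probe.

Fix a haystack $\nu$. Choose for each $\Gamma$ a configuration $i_\Gamma$ with mean at most $\tau$, and let $\mu$ be its distribution. Put $\bar R=\mathrm E_{x\sim\mu}R_\Theta^{\bar\Gamma}(x)$ and $g=\bar R-\tau>\epsilon\tau$. Choose the integer $k$ for which $\eta=2^{-k}$ lies in $(g/(8\Theta),\,g/(4\Theta)]$.

Given an instance $j$, draw $t$ uniformly from $\{0,\dots,\Theta-1\}$ and let $S$ be its timeout set. All runs below use captime $t$. If $t=0$, their outcomes are known without running.

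*Guesses.* Haussler *et al.* [1994] give a rule that maps $m$ independent samples from any $\mu$, labeled by any $S\in\mathcal S$, to a set $G$ with $\mathrm E\mu(G\triangle S)\le2d/m$. Let $G_0=\emptyset$. For $1\le\ell\le k$, obtain $G_\ell$ from $2d\cdot2^\ell$ runs, so that $\mathrm E\mu(G_\ell\triangle S)\le2^{-\ell}$. Under $\bar\Gamma$, each such run has expected time at most $\bar R$.

*A final guess with one-sided error.* We use the closure algorithm [Helmbold *et al.*, 1990]. Let $\mathrm{cl}(A)$ be the intersection of all members of $\mathcal S$ containing $A$. Start with $A=\emptyset$ and draw $s2^k$ configurations from $\mu$ in turn. Run a drawn configuration only if it lies in $G_k\setminus\mathrm{cl}(A)$, and add it to $A$ if it times out. At the end put $G_{k+1}=\mathrm{cl}(A)$, which is a subset of $S$.

Condition on $S$ and $G_k$. At all times, $\mathrm{cl}(A)$ equals the closure of the draws so far that lie in $G_k\cap S$. Among the first $r$ draws, call one *critical* if it lies in $G_k\cap S$ but outside the closure of the other such draws. Critical draws are distinct and form a needle set, so there are at most $s$ of them. By exchangeability, the $r$-th draw is critical with probability at most $s/r$.

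The expected number of timeouts is therefore at most $\sum_{r\le s2^k}\min\{1,s/r\}\le s(k+1)$. Runs that finish lie in $G_k\setminus S$, so after averaging over $G_k$ their expected number is at most $s2^k\eta=s$. This stage thus takes expected time at most $s(k+2)\Theta$. Applying the exchangeability bound to one further draw gives

$$\mathrm E\mu(S\setminus G_{k+1})\le\mathrm E\mu(S\setminus G_k)+\eta\le2\eta.$$

*Finding an informative level.* Draw $\Gamma\sim\nu$ and set $i=i_\Gamma$. Let $P$ be the joint law when $j\sim\Gamma$, and $Q$ the joint law when $j\sim\bar\Gamma$ independently. Then

$$P(i\in G_{k+1})\le P(i\in S)\le\tau/\Theta,\qquad Q(i\in G_{k+1})\ge\bar R/\Theta-2\eta.$$

The gap between these probabilities is at least $2\eta$. Put $Z_\ell=\mathbf 1[i\in G_\ell]-\mathbf 1[i\in G_{\ell-1}]$. By telescoping, some $\ell\le k+1$ satisfies

$$\mathrm E_QZ_\ell-\mathrm E_PZ_\ell\ge\Delta:=2\eta/(k+1).$$

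The error bounds above give $Q(Z_\ell\ne0)\le v:=6\cdot2^{-\ell}$. Note that $\Delta\le v$.

Let $\pi$ be the randomized probe that computes only $G_{\ell-1}$ and $G_\ell$. Its evidence $h=\mathrm E_\nu h(\Gamma^\pi,\bar\Gamma^\pi)$ is the squared Hellinger distance between the laws of $(\Gamma,\text{transcript})$ under $P$ and $Q$. Every event $W$ determined by this pair satisfies $(\sqrt{P(W)}-\sqrt{Q(W)})^2\le2h$. Hence $P(Z_\ell\ne0)\le2v+4h$, and (1) yields $\Delta^2\le4h(3v+4h)$. Whether $h\le v$ or $h>v$, it follows that $h\ge\Delta^2/(28v)$.

The probe costs at most $3d2^\ell\bar R$, plus $s(k+2)\Theta$ if $\ell=k+1$, in which case $v=3\eta$. Therefore

$$D_\nu=O\Big(\frac{d\bar R+sk\Theta\eta}{\Delta^2}\Big)=O\Big(\frac{k^2d\bar R\,\Theta^2}{g^2}+\frac{k^3s\,\Theta^2}g\Big).$$

Finally use $\bar R/g\le2/\epsilon$, $g>\epsilon\tau$ and $k\le\log_2(8\Theta/(\epsilon\tau))$. The second claim is Theorem 5.1(a) at accuracy $\epsilon/5$. ∎

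**Example 6.3** *Suppose there are $q$ ordered parameters and every timeout set is a box, that is, one bad combination of ranges. Each point of a needle set is a strict extreme in some coordinate, so $s\le2q$. Configuration then takes time polynomial in $q$ and $\ln n$. Estimating all $n$ means still takes $\Omega(n)$ black-box runs, since a single hidden configuration may be slow.*

*In Example 2.3 the nonempty timeout sets are affine subspaces. Needle sets are affinely independent, so $s\le q+1$. The time is again polynomial in $q$, although the mean is constant away from the optimum.*

## 7 Near-Optimality of Runtime

We first show that the logarithm separating Theorems 3.3 and 4.2 is needed.

**Theorem 7.1** *For all large $n$ and integers $1\le L\le\sqrt n$, there is a model with a mixture-closed assumption, $\tau=1$ and $\Theta=2$, in which $D(1/4)\le8L$ and $T(1/2)=\Omega(L\ln n)$.*

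**Proof:** Let $J=N$, with $R(x,j)=1$ if $x=j$ and $R(x,j)=2$ otherwise. For every $A\subseteq N$, add an experiment of duration $L$ that reports whether $j\in A$. Allow all problems. The feasible ones are the point masses.

A $\frac14$-haystack gives each point mass weight less than $3/4$, so some $A$ has weight in $[1/4,3/4]$. Its experiment yields evidence at least $1-\sqrt{3/4}>1/8$. Thus $D(1/4)\le8L$.

A deterministic procedure with budget $T$ completes at most $T/L$ of the added experiments. Its other runs have predictable outcomes until it tries the fast configuration. It therefore succeeds on at most $2^{T/L}(T+1)$ of the $n$ feasible problems. Success probability $0.9$ requires this number to be at least $0.9n$, which forces $T=\Omega(L\ln n)$. ∎

Next we give direct lower bounds for the $(\epsilon,\delta)$ objective. The construction adapts that of Kleinberg *et al.* [2017] to shared instances.

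**Theorem 7.2** *Work in the black-box model with $\epsilon\le1/12$ and $\delta\le1/8$. Suppose a procedure returns an $(\epsilon,\delta)$-optimal configuration within time $F\cdot\mathrm{OPT}$, with probability at least $0.9$, on every $\mathcal S$-structured problem.*

*(a) For every $\mathcal S$ with $d\ge2$, restricting the configurations to a suitable subset of $N$ forces $F=\Omega\big((d/\epsilon^2+s/\epsilon)/\delta\big)$.*

*(b) For all $2\le d\le s$, some family with dimensions at most $d$ and $s$ forces $F=\Omega\big((d/\epsilon^2+s/\epsilon)/\delta^2\big)$.*

**Proof:** Divide $n'\ge2$ configurations into at most $1/(8\delta)$ blocks. Put $w=\lceil1/\delta\rceil$ and fix $\alpha\in\{0,1/2\}$. On each instance at most one block is *active*, each with probability $8\delta$. Configurations outside it take time $1$. Each member of it is independently *lucky* with probability $\alpha$, and takes time $w$ if lucky and $2w$ otherwise. Call this problem $\Gamma_0$. In $\Gamma_i$, configuration $i$ is instead lucky with probability $\alpha+3\epsilon$.

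All means are at most $19$, and in $\Gamma_i$ configuration $i$ is faster than the others by at least $24\epsilon$. Every other configuration takes time $2w$ with probability above $\delta$, so no permitted captime lowers its mean. Hence only $i$ is $(\epsilon,\delta)$-optimal.

Reveal the active block to a probe for free. It learns whether a member is lucky only by spending at least $w$ on that member. By the chain rule,

$$\sum_i\mathrm{KL}(\Gamma_0^\pi\|\Gamma_i^\pi)\le K\,c_{\Gamma_0}(\pi)/w,$$

where $K$ is the divergence from $\mathrm{Bernoulli}(\alpha)$ to $\mathrm{Bernoulli}(\alpha+3\epsilon)$. We have $K\le36\epsilon^2$ for $\alpha=1/2$ and $K\le4\epsilon$ for $\alpha=0$.

Thus Lemma 3.1 applies to a uniform $i$ with $D_0=2n'w/K$. Cut the procedure off at time $19F$, and let $\mathcal E_{\Gamma_i}$ be the event that it fails to return $i$. The lemma gives $0.4\ge1-1/n'-760F/D_0$. So $F=\Omega(n'/(\delta\epsilon^2))$ when $\alpha=1/2$, and $F=\Omega(n'/(\delta\epsilon))$ when $\alpha=0$.

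For (a), use a single block. Take a shattered set with $\alpha=1/2$, or a needle set with $\alpha=0$, whichever gives the larger bound. In either case all timeout sets are restrictions of members of $\mathcal S$.

For (b), use $\lfloor1/(8\delta)\rfloor$ blocks, of size $d$ with $\alpha=1/2$ or of size $s$ with $\alpha=0$. Let $\mathcal S$ consist of the timeout sets that occur. Apart from $N$, each lies in one block. So a needle set with three or more points also lies in one block, and both dimensions are at most the block size. When $\alpha=0$, a timeout set that meets a block omits at most one of its points, so the VC dimension is at most $2$. Again take the larger bound. ∎

Thus the dependence of Theorem 6.2 on $d$, $s$, $\epsilon$ and $\delta$ cannot be improved in general, beyond logarithmic factors. The same construction with one block of $p$ configurations shows that the linear dependence on $p$ in Theorem 6.1 is necessary up to logarithms.

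## 8 Conclusions

Under any mixture-closed assumption, the time needed to meet a runtime target is nearly the time needed to detect that the target can be met. That time is in turn determined by runs on a single instance. A guarantee for a new kind of structure or feedback therefore requires only a good probe, and a lower bound requires only a hard haystack.

Our results are worst-case statements about the time spent in runs. We have not bounded the computation needed to find the prior or choose the probes, and we have run no experiments. Natural next steps are to implement Algorithm 1 efficiently for useful model classes, and to close the gap in $\delta$ left by Theorem 5.1.
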